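\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb,amsmath,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\allowdisplaybreaks

\title[Separable effects without a covariate partition]{Identification of separable effects for sustained treatments without a covariate partition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Separable effects describe what would happen if one component of a treatment were removed. Gonz\'alez-P\'erez, Wanis, Sarvet and Stensrud identified these effects for sustained treatments, provided that the investigator can partition the time-varying covariates according to the component that affects them. We replace the partition by a single condition: in a hypothetical four-arm trial, the two components remain independent given an individual's history. This condition follows from any valid partition, known or unknown, and can hold when no partition exists. Under it we derive sharp bounds on the counterfactual risk. The bounds need no overlap between the arms, reduce to the earlier g-formula when a partition is known, and yield a necessary and sufficient condition for point identification. Their width is controlled by a Hellinger distance, with no factor for the length of follow-up. We then show that non-adherent individuals restore point identification when one component has limited carry-over and a span condition holds. The covariate law under the modified treatment is then a Kullback--Leibler projection of observed laws. For finitely valued covariates we also give efficient estimators of the bounds.
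\end{abstract}

\maketitle

\textit{Keywords:} separable effects, sustained treatments, recanting witness, sharp bounds, adherence.

\section{Introduction}

A drug that is taken for years usually acts through more than one mechanism. In the Systolic Blood Pressure Intervention Trial (SPRINT) \cite{sprint}, intensive therapy lowered mortality but raised the incidence of acute kidney injury (AKI). The excess could be due to an action of the drugs on the kidney, to lower systemic pressure, or to longer survival. Separable effects \cite{rr2010,didelez,stensrud2022,stensrud2021} address such questions by splitting the treatment $Z$ into components $Z_Y$ and $Z_D$ that could be given separately.

Gonz\'alez-P\'erez et al.\ \cite{gp} extended these effects to treatments sustained throughout follow-up. Their main result \cite[Thm.~1]{gp} identifies the risk under a modified treatment from a two-arm trial. It requires a known partition $L_k=(L_{D,k},L_{Y,k})$ of the time-varying covariates such that, given the past, each part responds to one component only. Every partition fits the two-arm data equally well, so the choice must come from outside the trial. Moreover, a covariate such as blood pressure may respond to both components, and then no partition is valid.

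A covariate of this kind is a recanting witness \cite{avin}, and in its presence separable effects are in general not identified \cite{rrs}. Theory for path-specific effects with repeated treatments is developed in \cite{stt,ou}, and bounds on natural effects in \cite{miles}. The work closest to ours is by Levis and Bonvini \cite{levis}. For a point treatment, they derive sharp bounds on separable effects when both components may affect the witness. They find that these bounds can be uninformative, and therefore add a sensitivity model.

We take a different route and keep a consequence that all partitions share, which we call component independence. It names no partition and contains no sensitivity parameter. It allows us to extend \cite[Thm.~1]{gp} in two ways. Theorem~\ref{thm:bounds} gives sharp bounds from the adherent individuals, for any number of time points, and contains the g-formula of \cite{gp} as a special case. Theorem~\ref{thm:proj} uses non-adherent individuals to give a new g-formula. Under additional conditions on carry-over, this formula point identifies the effect even when every time-varying covariate responds to both components. To our knowledge both results are new even for a single post-treatment covariate.

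Several of our tools come from elsewhere. The product identity behind component independence, and its link to Hellinger distance, is the cut-and-paste property of communication protocols \cite{bjks}. Backward induction over sets of transition laws is robust dynamic programming \cite{iyengar}. The projection in Theorem~\ref{thm:proj} is the reverse information projection \cite{csiszar}. Product-form causal models appear in \cite{sta,ifm}, and we compare with them in Appendix~\ref{app:related}.

Section~\ref{sec:data} sets out the data structure, and Section~\ref{sec:ci} introduces component independence. Sections~\ref{sec:id} and~\ref{sec:non} study identification from adherent and non-adherent individuals. Estimation is treated in Section~\ref{sec:est}, followed by a numerical example in Section~\ref{sec:num}. Proofs are collected in Appendix~\ref{app:proofs}.

\section{Observed data and notation}\label{sec:data}

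We use the data structure of \cite{gp}. For each of $n$ i.i.d.\ individuals we observe, in temporal order,
\[
(L_0,Z,C_1,R_1,D_1,Y_1,L_1,\ldots,L_K,C_{K+1},R_{K+1},D_{K+1},Y_{K+1}).
\]
Here $Z\in\{0,1\}$ is the initiated treatment. The indicators $C_k,R_k,D_k,Y_k$ record censoring, adherence to $Z$, the competing event and the event of interest in interval $k$. The covariates $L_k$ take values in known countable sets. Overlines denote histories, $C_0=D_0=Y_0=0$, and the event of interest cannot occur after the competing event.

Put $X_0=L_0$, and let $X_1,\ldots,X_J$ list $D_1,Y_1,L_1,\ldots,D_{K+1},Y_{K+1}$ in order. Each $L_k$ may be entered as one variable or as several consecutive ones. A \emph{history} is a sequence $h=(x_0,\ldots,x_j)$ with $\PP(L_0=x_0)>0$ and no event before its last entry. It is \emph{terminal} if its last entry is an event or if $j=J$. For terminal $h$, let $y(h)$ indicate that $h$ ends with the event of interest. For non-terminal $h$, write $X_h=X_{j+1}$ for the next variable, $k(h)$ for the interval of that variable, and $hx$ for $h$ extended by $x$.

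Let $\cA^z_0=\{Z=z\}$ and $\cA_k^z=\{Z=z,\overline C_k=0,\overline R_k=1\}$. The \emph{observed kernels} are
\[
o_z(x\mid h)=\PP(X_h=x\mid B_z(h)),\qquad B_z(h)=\{(X_0,\ldots,X_j)=h\}\cap\cA^z_{k(h)},
\]
and they are undefined if $\PP(B_z(h))=0$. We abbreviate probability mass function to pmf. Products and ratios of pmfs are taken pointwise, and $\delta_x$ is the point mass at $x$.

\section{Treatment decomposition and component independence}\label{sec:ci}

Consider the intervention that sets $(Z_Y,Z_D)=(u,v)$, prevents censoring and enforces adherence. Let $P_{uv}(h)$ be the probability that the resulting counterfactual sequence begins with $h$. When $P_{uv}(h)>0$, put $f_{uv}(x\mid h)=P_{uv}(hx)/P_{uv}(h)$. The intervention does not affect $L_0$. As in \cite{gp,stensrud2021}, setting both components to $z$ is taken to be equivalent to setting $Z=z$, and we write $X^z$ for that counterfactual sequence. For fixed $z_Y\ne z_D$ our target is
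\[
\psi=\PP\big(Y_{K+1}^{z_Y,z_D,\overline c=0,\overline r=1}=1\big)=\sum_{h\text{ terminal}}y(h)P_{z_Yz_D}(h).
\]
Each sustained separable effect compares one such risk with a risk under $P_{00}$ or $P_{11}$. The latter are identified under the following standard conditions, so sharp bounds on $\psi$ give sharp bounds on the effects.

\begin{assumption}[Exchangeability, consistency and positivity]\label{ass:std}
For $z\in\{0,1\}$ and $k\in\{0,\ldots,K\}$:
\begin{enumerate}[(a)]
\item $X^z\indep Z\mid L_0$ and $X^z\indep(C_{k+1},R_{k+1})\mid \overline L_k,\,Y_k=D_k=0,\,\cA_k^z$;
\item on $\cA^z_{k+1}$, the sequences $X$ and $X^z$ agree through interval $k+1$;
\item $\PP(Z=z\mid L_0)$ and $\PP(C_{k+1}=0,R_{k+1}=1\mid\overline L_k,Y_k=D_k=0,\cA_k^z)$ are positive whenever the conditioning event has positive probability.
\end{enumerate}
\end{assumption}

These are Assumptions 1--3 of \cite{gp} without their condition (5b), which asks for overlap of the covariate histories in the two arms.

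The investigator labels each of $X_1,\ldots,X_J$ as being of \emph{type $D$}, of \emph{type $Y$}, or \emph{shared}. A non-terminal history inherits the label of its next variable.

\begin{assumption}[Dismissible components, where known]\label{ass:dcc}
If $h$ is of type $D$, then $f_{0v}(\cdot\mid h)=f_{1v}(\cdot\mid h)$. If $h$ is of type $Y$, then $f_{u0}(\cdot\mid h)=f_{u1}(\cdot\mid h)$. Each equality is required for all $u,v$ such that both sides are defined.
\end{assumption}

Assumption 4 of \cite{gp} is the case with no shared variable: $D_k$ and $L_{D,k}$ are of type $D$, while $Y_k$ and $L_{Y,k}$ are of type $Y$. Our main interest is in keeping the labels of the two events and declaring some or all covariates shared. For these we assume only the following.

\begin{assumption}[Component independence]\label{ass:ci}
Let $G$ be the four-arm trial with full adherence and no censoring in which $Z_Y$ and $Z_D$ are assigned by independent fair coins. Then $Z_Y\indep Z_D$ in $G$ given any history. Equivalently,
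\begin{equation}\label{eq:ci}
P_{10}(h)P_{01}(h)=P_{00}(h)P_{11}(h)\quad\text{for every history }h.
\end{equation}
\end{assumption}

In the SPRINT example, suppose that we know a participant's blood pressure record and vital status. The assumption says that learning whether they received the renal component then tells us nothing more about whether they received the systemic one. This is a single-world statement that could be tested in $G$.

\begin{proposition}\label{prop:implied}
Let Assumption~\ref{ass:dcc} hold. Suppose that each shared variable has a one-to-one recoding as a finite sequence of variables, each of which satisfies the condition for type $D$ or for type $Y$ given its predecessors. The recoding and the types may be unknown and may depend on the past. Then Assumption~\ref{ass:ci} holds. In particular, it holds if Assumption 4 of \cite{gp} holds for some partition.
\end{proposition}

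See Appendix~\ref{app:implied} for a proof. The proposition covers, for example, systolic and diastolic pressures that both respond to both components, provided that mean arterial pressure is of type $D$ and pulse pressure, given mean pressure, is of type $Y$. The converse is false.

\begin{example}\label{ex:three}
Let $K=1$, and let $L_0=W\in\{0,1\}$ indicate use of the treatment before the trial, with both values possible. Let the events have their usual types and hazards in $(0,1)$. In arm $(u,v)$, let $L_1\in\{1,2,3\}$ have pmf $\tau^u\{\mu+(v+W/2)\eta\}$ among the event-free, where
\[
\tau=(0.5,\,0.75,\,1.5),\quad \mu=(0.2,\,0.4,\,0.4),\quad \eta=(0.15,\,-0.2,\,0.05).
\]
This vector is positive, and it sums to one because $\sum\mu=\sum\tau\mu=1$ and $\sum\eta=\sum\tau\eta=0$. Each $P_{uv}(h)$ is a function of $u$ times a function of $v$, so \eqref{eq:ci} holds. However, each component changes the probability of each level of $L_1$. Every non-constant function of $L_1$ has a one-point level set, so it responds to both components. Hence no recoding of $L_1$ admits a partition.
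\end{example}

\section{Identification from adherent individuals}\label{sec:id}

\subsection{Sharp bounds}
At a non-terminal history $h$ write $p=o_{z_D}(\cdot\mid h)$ and $q=o_{z_Y}(\cdot\mid h)$. The \emph{required kernels} are $p$ if $h$ is of type $D$, $q$ if it is of type $Y$, and both if it is shared. Let $V$ be a function from the range of $X_h$ to $[0,1]$. If a required kernel is undefined, put $T_hV=\sup V$. Otherwise put
\begin{equation}\label{eq:T}
T_hV=\begin{cases}
\sum_xp(x)V(x),& h\text{ of type }D,\\[2pt]
\sum_xq(x)V(x),& h\text{ of type }Y,\\[2pt]
\displaystyle\inf_{\lambda\ge\sup V}\Big[\lambda-\Big(\sum_x\sqrt{p(x)q(x)\{\lambda-V(x)\}}\Big)^2\Big],& h\text{ shared}.
\end{cases}
\end{equation}
Starting from $V^+=V^-=y$ on terminal histories, define backwards
\begin{equation}\label{eq:rec}
V^+(h)=T_h[V^+(h\,\cdot)],\qquad V^-(h)=1-T_h[1-V^-(h\,\cdot)],
\end{equation}
and set $\psi^\pm=\EE[V^\pm(L_0)]$. These quantities depend only on the observed law.

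\begin{theorem}\label{thm:bounds}
Let the observed law satisfy Assumption~\ref{ass:std}(c). Then there are causal models that generate this law and satisfy Assumptions~\ref{ass:std}--\ref{ass:ci}, and over all such models
\[
\inf\psi=\psi^-,\qquad\sup\psi=\psi^+.
\]
Both bounds are attained if the covariates have finite ranges. The same statements hold within the class of structural equation models with independent errors, and hence within the single-world (FFRCISTG) models used in \cite{gp}.
\end{theorem}

See Appendix~\ref{app:bounds} for a proof. The idea is that \eqref{eq:ci} confines the unobserved kernel $\kappa=f_{z_Yz_D}(\cdot\mid h)$ to
\[
\cS(p,q)=\{\text{pmfs }\kappa:\ \kappa\kappa'=pq\text{ for some pmf }\kappa'\}.
\]
The kernel $\kappa'$ of the other unobserved arm must sum to one, and this prevents $\kappa$ from being too small on values that are common in both observed arms. For a binary variable $\cS(p,q)=\{p,q\}$, because the equations fix both the sum and the product of $\kappa(1)$ and $\kappa'(1)$. In that case Assumption~\ref{ass:ci} says that one component governs the variable at $h$, without saying which.

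\begin{remark}\label{rem:gamma}
For $\gamma\in[0,1]$, replace Assumption~\ref{ass:ci} by the requirement that $f_{10}f_{01}\ge\gamma f_{00}f_{11}$ at each shared history where all four kernels are defined. Theorem~\ref{thm:bounds} then holds with the square in \eqref{eq:T} multiplied by $\gamma$. At $\gamma=0$ the shared variables are unrestricted, as the witness is in the sharp bounds of \cite{levis}, and $T_hV=\sup V$.
\end{remark}

\subsection{Point identification and positivity}
Call a non-terminal history \emph{open} if a required kernel is undefined, or if it is shared and $p\ne q$. At any other non-terminal history the required kernels reduce to a single pmf. Call every baseline history \emph{reachable}. Call $hx$ reachable if $h$ is reachable and either $h$ is open or that single pmf is positive at $x$.

\begin{corollary}\label{cor:point}
Under Assumptions~\ref{ass:std}--\ref{ass:ci}, $\psi$ is point identified if and only if $x\mapsto V^+(hx)$ is constant for every reachable open history $h$.
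\end{corollary}

See Appendix~\ref{app:point} for a proof. Suppose that no variable is shared and that the required kernels are defined at all reachable histories. Then \eqref{eq:rec} is an iterated expectation, and $\psi^-=\psi^+$ is the g-formula of \cite[Thm.~1]{gp}.\footnote{We use the marginal law of $L_0$ as the baseline factor. The formula in \cite{gp} conditions this factor on $Z$, which is the same when $Z$ is randomized independently of $L_0$.} Without shared variables, the corollary thus gives the exact positivity condition for that theorem. This condition is not implied by (5b) of \cite{gp}, which asks only that covariate histories $\overline l_k$ seen among adherent, uncensored individuals with $Y_k=D_{k+1}=0$ occur in both arms.

\begin{example}
Let $K=1$, with no baseline covariate, full adherence, no censoring and no event in the first interval. Let $L_1$ be Bernoulli$(z_Y/2)$ and $Y_2=L_1(1-D_2)$. Individuals with $L_1=0$ survive. Those with $L_1=1$ survive with probability $\theta(1-z_D)$. The dismissible component conditions hold with $L_1$ of type $Y$. Condition (5b) holds because no observed survivor has $L_1=1$. The observed law is free of $\theta$, but $\psi=\theta/2$ for $(z_Y,z_D)=(1,0)$. Here the g-formula contains an undefined factor, and Theorem~\ref{thm:bounds} returns $[0,1/2]$.
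\end{example}

\subsection{Width of the bounds}
Let $Q_D$ be the law on terminal histories that draws $L_0$ from its observed law, uses $q$ at histories of type $Y$, and uses $p$ at all others. Define $Q_Y$ in the same way, but with $q$ at shared histories. These are the g-formula laws that assign every shared variable to $Z_D$ or to $Z_Y$. For $i\in\{0,1\}$ let
\[
\rho_i=\sum_{h\text{ terminal},\ y(h)=i}\sqrt{Q_D(h)Q_Y(h)}.
\]
For shared $X_j$, let $\varepsilon_j$ be the supremum of the squared Hellinger distance $1-\sum_x\sqrt{p(x)q(x)}$ over the reachable histories whose next variable is $X_j$, or zero if there are none.

\begin{theorem}\label{thm:width}
If the required kernels are defined at all reachable histories, then $\psi^-$ and $\psi^+$ lie in the interval with endpoints
\begin{equation}\label{eq:closed}
\tfrac12\Big[1+\rho_1^2-\rho_0^2\pm\sqrt{\{1-(\rho_0+\rho_1)^2\}\{1-(\rho_0-\rho_1)^2\}}\Big].
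\end{equation}
In particular,
\begin{equation}\label{eq:width}
\psi^+-\psi^-\le\sqrt{1-(\rho_0+\rho_1)^2}\le\Big(2\sum_{j\text{ shared}}\varepsilon_j\Big)^{1/2}.
\end{equation}
\end{theorem}

See Appendix~\ref{app:width} for a proof. Thus a treatment that changes the shared covariates little leaves little room for disagreement about $\psi$. If each of $K$ covariate vectors has $\varepsilon_j\le c/K$, the width is at most $\sqrt{2c}$, whatever their number and dimension.

The first inequality in \eqref{eq:width} can be an equality. Take $K=1$, no event before $Y_2$, and $Y_2=L_1$ binary with $p(1)=1-q(1)=s$. Both sides then equal $|2s-1|$. Without Assumption~\ref{ass:ci} the sharp bounds in this example are $[0,1]$, even when $s=1/2$.

\section{Identification from non-adherent individuals}\label{sec:non}

So far, as in \cite{gp}, an individual stops contributing at the first departure from the initiated treatment. We now use the treatment-centered encoding, with $A_k\in\{0,1\}$ the treatment taken in interval $k$ and $Z=A_1$.

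For $a,b\in\{0,1\}^{K+1}$, let $f(x\mid h,a,b)$ be the counterfactual kernel when the $Y$-component follows $a$, the $D$-component follows $b$, and there is no censoring. This kernel, and every function of $a$ or $b$ attached to $h$ below, depends only on the first $k(h)$ entries. Let $\psi(a,b)$ be the corresponding risk. Constant sequences give the sustained strategies. Write
\[
o(x\mid h,a)=\PP\big(X_h=x\mid (X_0,\ldots,X_j)=h,\ \overline A_{k(h)}=\overline a_{k(h)},\ \overline C_{k(h)}=0\big).
\]

\begin{assumption}[All treatment sequences]\label{ass:all}
The covariates have finite ranges. For every $a$, Assumption~\ref{ass:std} holds for the intervention $\overline A_{K+1}=a$, with $z=a_1$ and $R_k=\mathbf 1(A_k=a_k)$. Moreover, $o(x\mid h,a)>0$ for all $x,h,a$.
\end{assumption}

\begin{assumption}[Component independence with exposure summaries]\label{ass:sum}
For each variable there are known functions $\sigma,e$ and unknown positive functions $\alpha,\beta$ such that, for all $x,h,a,b$,
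\begin{equation}\label{eq:prod}
f(x\mid h,a,b)=\alpha\big(x,\sigma(h),e(a)\big)\,\beta(x,h,b).
\end{equation}
\end{assumption}

When $\sigma$ and $e$ are identity maps, \eqref{eq:prod} is the analogue of Assumption~\ref{ass:ci} for a trial that randomizes both components in every interval. The choice $e(a)=a_{k(h)}$ says that the $Y$-component has no carry-over: its earlier doses matter only through the measured history. This may be reasonable for a short-lived action on the renal arterioles. Similarly, $\sigma$ may discard treatment use before the trial. The factor $\beta$ may depend on the whole past, including the current dose.

Fix the target $(a,b)$. At $h$ write $p=o(\cdot\mid h,b)$, $q=o(\cdot\mid h,a)$ and $\kappa=f(\cdot\mid h,a,b)$. Let $\cM(h)$ be the set of pmfs in the affine hull of the observed kernels
\begin{equation}\label{eq:gen}
\{o(\cdot\mid h',a'):\ \sigma(h')=\sigma(h),\ e(a')=e(a)\},
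\end{equation}
where $h'$ is non-terminal and has the same length as $h$. These kernels come from individuals who have the target exposure to the $Y$-component but differ in their past.

We say that the \emph{span condition} holds at $h$ if $\kappa\in\cM(h)$. Informally, differences in the past must move the covariate in the directions in which the $D$-component moves it. Conditions of this kind are familiar from synthetic interventions \cite{squires}. The span condition alone does not say which element of $\cM(h)$ is $\kappa$, but component independence does.

\begin{theorem}\label{thm:proj}
Let Assumptions~\ref{ass:all} and~\ref{ass:sum} hold.
\begin{enumerate}[(i)]
\item At every non-terminal $h$, $\kappa\in\cS(p,m)$ for all $m\in\cM(h)$.
\item If the span condition holds at $h$, then $\kappa$ is the unique maximizer
\begin{equation}\label{eq:proj}
\kappa^*(\cdot\mid h)=\operatorname*{arg\,max}_{m\in\cM(h)}\ \sum_xp(x)\log m(x).
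\end{equation}
If it holds at every non-terminal history, then $\psi(a,b)$ is identified by
\begin{equation}\label{eq:gnew}
\sum_{h=(x_0,\ldots,x_j)\text{ terminal}}y(h)\,\PP(L_0=x_0)\prod_{i=1}^j\kappa^*(x_i\mid x_0,\ldots,x_{i-1}).
\end{equation}
\item Suppose that the span condition is assumed at all histories of some variables, and that $\sigma,e$ are identity maps for the remaining variables. Then \eqref{eq:rec} gives sharp, attained bounds on $\psi(a,b)$, with $T_hV=\sum_x\kappa^*(x\mid h)V(x)$ for the former variables and the last line of \eqref{eq:T} for the latter.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:proj} for a proof. Variables of known type always satisfy the span condition. For type $D$, take $e$ constant, so that $\kappa=p\in\cM(h)$. For type $Y$, take identity maps, so that $\cM(h)=\{q\}=\{\kappa\}$. Hence \eqref{eq:gnew} contains the g-formula of \cite{gp}. It also applies to Example~\ref{ex:three}, where no partition exists. There $\sigma$ discards $W$, and the kernels for $W=0$ and $W=1$ span the line $\tau^{a_1}(\mu+\mathbb R\eta)$, which contains $\kappa$.

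Part (iii) shows that a restriction such as limited carry-over is needed. If $\sigma$ and $e$ are identity maps for the shared variables, the bounds of Theorem~\ref{thm:bounds} remain sharp even when all treatment sequences are observed. The next result describes when the span condition can be expected to hold.

\begin{proposition}\label{prop:span}
Let Assumptions~\ref{ass:all} and~\ref{ass:sum} hold, and let $X_h$ have $d$ levels.
\begin{enumerate}[(a)]
\item If the observed vectors \eqref{eq:gen} have rank at least $d-1$, then the span condition holds at $h$ or $\kappa=p$.
\item Fix $\alpha$. Let $\mathcal C$ be a convex set of positive vectors $\beta$ satisfying $\sum_x\alpha(x,\sigma(h),e(a'))\beta(x)=1$ for all $a'$, and let $d'-1\le d-1$ be its dimension. Suppose that at least $d'$ distinct pairs $(h',\overline a'_{k(h)})$ enter \eqref{eq:gen}. Then the span condition holds at $h$ for Lebesgue-almost every choice in $\mathcal C$ of the vectors $\beta(\cdot,h',b')$ with $\sigma(h')=\sigma(h)$.
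\end{enumerate}
\end{proposition}

The rank in (a) is a property of the observed law, and the exception $\kappa=p$ means that changing the $Y$-component from $b$ to $a$ has no effect at $h$. Without carry-over, at least $2^{k-1}$ pairs enter \eqref{eq:gen} in interval $k$, so (b) applies once $k\ge1+\log_2d$. Earlier intervals can be handled through treatment use before the trial, or through Theorem~\ref{thm:proj}(iii).

Finally, suppose that a partition exists but is unknown, and that the $Y$-component has no carry-over. Then $\alpha$ is the kernel of $L_{Y,k}$ given $L_{D,k}$, and $\beta$ is the kernel of $L_{D,k}$. The span condition holds if the laws of $L_{D,k}$ across \eqref{eq:gen} have rank equal to its number of levels. In that case \eqref{eq:proj} returns the kernel for the correct partition, although the investigator never specifies it.

\section{Estimation}\label{sec:est}

Return to the setting of Section~\ref{sec:id}, and let $\widehat\psi^+$ be $\psi^+$ evaluated at the empirical law. The minimization in \eqref{eq:T} is smooth away from degenerate cases, so standard inference applies.

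\begin{theorem}\label{thm:if}
Suppose that the covariates have finite ranges and that all $o_z(x\mid h)$ are defined and positive. Suppose also that $p\ne q$ and $V^+(h\,\cdot)$ is non-constant at each shared history. Then the infimum defining $V^+(h)$ at a shared history has a unique minimizer $\lambda_h>\max_xV^+(hx)$. Define the pmf $\kappa^+$ and the functions $g_z$ by
\[
\kappa^+(x\mid h)\propto\sqrt{\frac{p(x)q(x)}{\lambda_h-V^+(hx)}},\qquad
g_z(h,x)=\frac{\kappa^+(x\mid h)}{o_z(x\mid h)}\{V^+(hx)-\lambda_h\}.
\]
At histories of type $D$ put $\kappa^+=p$, $g_{z_D}(h,x)=V^+(hx)$ and $g_{z_Y}=0$, and symmetrically for type $Y$. Let $Q^+$ be the law generated by the law of $L_0$ and the kernels $\kappa^+$. Then $\widehat\psi^+$ is asymptotically linear and nonparametrically efficient, with influence function
\begin{multline*}
V^+(L_0)-\psi^+\\
+\sum_{h\text{ non-terminal}}\ \sum_{z=0}^1Q^+(h)\frac{\mathbf 1(B_z(h))}{\PP(B_z(h))}\Big\{g_z(h,X_h)-\EE[g_z(h,X_h)\mid B_z(h)]\Big\}.
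\end{multline*}
\end{theorem}

See Appendix~\ref{app:if} for a proof. Replacing $y$ by $1-y$ gives the corresponding result for $1-\psi^-$. When both results apply with positive variances, widening $[\widehat\psi^-,\widehat\psi^+]$ by $1.96$ standard errors at each end covers $[\psi^-,\psi^+]$ with asymptotic probability at least $0.95$.

\section{Numerical example}\label{sec:num}

An investigator who doubts the partition might compute the g-formula twice, with $L_Y=\emptyset$ and with $L_D=\emptyset$. The following example shows that these two values need not enclose the truth.

Let $K=1$, with no baseline covariate, no deaths and no event in the first interval. Let $L_1=(L',L'')$ consist of two independent binary markers, each with prevalence $0.6$ in arm $1$ and $0.4$ in arm $0$. In arm $0$, let the risk be $0.70$ at $L_1=(1,0)$, $0.05$ at $L_1=(0,1)$ and $0.50$ otherwise. Table~\ref{tab:ex} gives the results for $(z_Y,z_D)=(0,1)$.

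\begin{table}[ht]
\centering
\begin{tabular}{lc}
\hline
Assumption on $L_1$ & Risk $\psi$\\
\hline
$L_Y=\emptyset$ & $0.44$\\
$L_D=\emptyset$ & $0.44$\\
$L_D=L'$, $L_Y=L''$ & $0.50$\\
$L_D=L''$, $L_Y=L'$ & $0.37$\\
Component independence, sharp bounds & $[0.362,\,0.500]$\\
Component independence, closed form \eqref{eq:closed} & $[0.303,\,0.582]$\\
None & $[0.050,\,0.700]$\\
\hline
\end{tabular}
\caption{Population values in the numerical example, with intervals rounded outwards.}\label{tab:ex}
\end{table}

Here $\sqrt{pq}\equiv0.24$. The upper bound is attained at $\lambda=0.86$, where it equals $0.86-\{0.24(0.4+0.6+0.6+0.9)\}^2=0.50$. The lower bound is attained near $\lambda=1.14$. The two extreme partitions agree with each other and miss both mixed ones. The sharp bounds barely exceed the range of the four partitions, and have about one fifth of the unrestricted width.

\section{Discussion}

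A covariate partition does two things: it makes the components conditionally independent, and it selects one law among those that independence allows. Theorem~\ref{thm:bounds} determines what can be learned from the first alone. Theorem~\ref{thm:proj} shows that missed doses can take over the second role.

Component independence remains a substantive assumption. By Theorem~\ref{thm:bounds} it cannot be refuted in the two-arm trial, and it will typically fail if the two events have unmeasured common causes. Section~\ref{sec:non} also needs exchangeability for the non-adherent sequences that it uses. We have not analysed trial data. Nor have we developed inference for \eqref{eq:gnew}, which requires fixing or estimating the dimension of $\cM(h)$, or for high-dimensional covariates.

\begin{thebibliography}{99}
\bibitem{sprint} The SPRINT Research Group. A randomized trial of intensive versus standard blood-pressure control. \emph{N. Engl. J. Med.}, 373:2103--2116, 2015.
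\bibitem{rr2010} J. M. Robins and T. S. Richardson. Alternative graphical causal models and the identification of direct effects. In \emph{Causality and Psychopathology}. Oxford University Press, 2010.
\bibitem{didelez} V. Didelez. Defining causal mediation with a longitudinal mediator and a survival outcome. \emph{Lifetime Data Anal.}, 25:593--610, 2019.
\bibitem{stensrud2022} M. J. Stensrud, J. G. Young, V. Didelez, J. M. Robins and M. A. Hern\'an. Separable effects for causal inference in the presence of competing events. \emph{J. Amer. Statist. Assoc.}, 117:175--183, 2022.
\bibitem{stensrud2021} M. J. Stensrud, M. A. Hern\'an, E. J. Tchetgen Tchetgen, J. M. Robins, V. Didelez and J. G. Young. A generalized theory of separable effects in competing event settings. \emph{Lifetime Data Anal.}, 27:588--631, 2021.
\bibitem{gp} I. Gonz\'alez-P\'erez, K. N. Wanis, A. L. Sarvet and M. J. Stensrud. Encoding and inference on separable effects for sustained treatments. arXiv:2508.10702, 2025.
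\bibitem{avin} C. Avin, I. Shpitser and J. Pearl. Identifiability of path-specific effects. In \emph{Proc. IJCAI}, 2005.
\bibitem{rrs} J. M. Robins, T. S. Richardson and I. Shpitser. An interventionist approach to mediation analysis. arXiv:2008.06019, 2020.
\bibitem{stt} I. Shpitser and E. Tchetgen Tchetgen. Causal inference with a graphical hierarchy of interventions. \emph{Ann. Statist.}, 44:2433--2466, 2016.
\bibitem{ou} X. Ou, X. He and R. Nabi. Inference for causal path-specific effects in longitudinal studies with repeated treatments and multiple mediators. arXiv:2610.34349, 2026.
\bibitem{miles} C. Miles, P. Kanki, S. Meloni and E. Tchetgen Tchetgen. On partial identification of the natural indirect effect. \emph{J. Causal Inference}, 5, 2017.
\bibitem{levis} A. W. Levis and M. Bonvini. Sharp mediation analysis with recanting witnesses. arXiv:2612.15458, 2026.
\bibitem{bjks} Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J. Comput. System Sci.}, 68:702--732, 2004.
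\bibitem{iyengar} G. N. Iyengar. Robust dynamic programming. \emph{Math. Oper. Res.}, 30:257--280, 2005.
\bibitem{csiszar} I. Csisz\'ar and F. Mat\'u\v{s}. Information projections revisited. \emph{IEEE Trans. Inform. Theory}, 49:1474--1490, 2003.
\bibitem{sta} I. Shpitser, E. Tchetgen Tchetgen and R. Andrews. Modeling interference via symmetric treatment decomposition. arXiv:1709.01050, 2017.
\bibitem{ifm} G. Bravo-Hermsdorff, D. S. Watson, J. Yu, J. Zeitler and R. Silva. Intervention generalization: a view from factor graph models. arXiv:2306.04027, 2023.
\bibitem{squires} C. Squires, D. Shen, A. Agarwal, D. Shah and C. Uhler. Causal imputation via synthetic interventions. arXiv:2011.03127, 2020.
\bibitem{robins1986} J. M. Robins. A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Math. Modelling}, 7:1393--1512, 1986.
\bibitem{owen} A. B. Owen. Empirical likelihood ratio confidence intervals for a single functional. \emph{Biometrika}, 75:237--249, 1988.
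\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:implied}}\label{app:implied}
Work with the recoded sequence, in which every non-terminal history is of type $D$ or $Y$. We show by induction on length that $P_{uv}(h)=F_u(h)H_v(h)$ for some functions $F,H$. At baseline $P_{uv}$ is free of $(u,v)$. Let $h$ be of type $D$. For each $v$, let $f_v$ be the common kernel of the arms $(u,v)$ with $P_{uv}(h)>0$, chosen arbitrarily if there are none. Then $P_{uv}(hx)=F_u(h)H_v(h)f_v(x)$ for all $u,v$, which has the required form. Type $Y$ is symmetric. Each original history corresponds to one recoded history, so \eqref{eq:ci} follows. \qed

\subsection{Proof of Theorem~\ref{thm:bounds}}\label{app:bounds}
We need two lemmas. The first is the usual g-formula argument \cite{robins1986}, which we include to show that it uses no overlap between the arms.

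\begin{lemma}\label{lem:diag}
Under Assumption~\ref{ass:std}, $\PP(B_z(h))>0$ if and only if $P_{zz}(h)>0$, and then $o_z(\cdot\mid h)=f_{zz}(\cdot\mid h)$.
\end{lemma}

\begin{proof}
Write $X^z\in h'$ if $X^z$ begins with $h'$. Let $g$ be a history ending with $L_{k-1}$ such that $P_{zz}(g)>0$. We claim that there is $c(g)>0$ with
\[
\PP(X^z\in h',\cA_k^z)=c(g)P_{zz}(h')\quad\text{for all $h'$ that equal or extend $g$}.
\]
The same statement with $\cA^z_{k-1}$ in place of $\cA^z_k$ holds by the first parts of (a) and (c) if $k=1$, and by induction otherwise. By (b), the event $\{X^z\in g\}\cap\cA^z_{k-1}$ is a conditioning event in (a) and (c), and it has positive probability. By (a), adding $\{C_k=0,R_k=1\}$ multiplies each of these probabilities by a factor that depends only on $g$. This factor is positive by (c), which proves the claim.

Now let $k=k(h)$, and let $g$ be the part of $h$ through $L_{k-1}$. By (b),
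\[
\PP(B_z(h),X_h=x)=\PP(X^z\in hx,\cA_k^z).
\]
This equals $c(g)P_{zz}(hx)$ if $P_{zz}(g)>0$, and zero otherwise. Summing over $x$ and dividing proves the lemma.
\end{proof}

For a function $w\ge0$ on a countable set, with $\rho=\sum w\le1$, let $\cS_w$ be the set of pmfs $\kappa$ such that $\kappa\kappa'=w^2$ for some pmf $\kappa'$. Define $\cB_w$ in the same way with $\kappa\kappa'\ge w^2$. For $w=\sqrt{pq}$ we have $\cS_w=\cS(p,q)$, and $\rho=1$ exactly when $p=q$.

\begin{lemma}\label{lem:step}
\begin{enumerate}[(a)]
\item If $\rho=1$, then $\cS_w=\cB_w=\{w\}$. If $\rho<1$, then $\rho w+(1-\rho^2)\delta_x\in\cB_w$ for every $x$.
\item If $w=\sqrt{pq}$, each element of $\cB_w$ is a convex combination of at most two elements of $\cS_w$.
\item For $V$ with values in $[0,1]$,
\[
\sup_{\kappa\in\cB_w}\sum\kappa V=\inf_{\lambda\ge\sup V}F(\lambda),\qquad F(\lambda)=\lambda-\Big(\sum w\sqrt{\lambda-V}\Big)^2.
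\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\rho=1$ and $\kappa\kappa'\ge w^2$, then $1\le\sum\sqrt{\kappa\kappa'}\le\sum(\kappa+\kappa')/2=1$. Equality throughout forces $\kappa=\kappa'=w$, and this pair is admissible. If $\rho<1$, take $\kappa'=w/\rho$, or any $\kappa'$ if $\rho=0$.

(b) By (a) we may assume $p\ne q$, so the set has at least two points. Let $\Phi(\kappa)=\sum_{w>0}w^2/\kappa\in[0,\infty]$. Every $\kappa\in\cB_w$ has $\Phi(\kappa)\le1$. If $\Phi(\kappa)=1$, then $\kappa\in\cS_w$, with $\kappa'=w^2/\kappa$ on $\{w>0\}$ and zero elsewhere. If $\Phi(\kappa)<1$ and $\kappa$ vanishes at some point, then $w$ vanishes there too. Placing the remaining mass of $\kappa'$ at that point again shows $\kappa\in\cS_w$.

It remains to treat $\kappa>0$ with $\Phi(\kappa)<1$. Choose $x\ne x'$, and put $\kappa_t=\kappa+t(\delta_x-\delta_{x'})$ for $-\kappa(x)\le t\le\kappa(x')$. The map $t\mapsto\Phi(\kappa_t)$ is continuous into $[0,\infty]$. Move from $t=0$ in either direction. Either $\Phi$ reaches $1$, or we reach an endpoint where $\Phi<1$ and $\kappa_t$ has a zero. So the segment contains an element of $\cS_w$ on each side of $\kappa$.

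(c) Let $M=\sup V$. For $\kappa\in\cB_w$ and $\lambda\ge M$, the Cauchy--Schwarz inequality gives
\[
\Big(\sum w\sqrt{\lambda-V}\Big)^2\le\Big(\sum\kappa(\lambda-V)\Big)\Big(\sum\kappa'\Big)=\lambda-\sum\kappa V.
\]
Thus the supremum is at most the infimum.

If $\rho=1$, then $F(\lambda)=\sum wV+\operatorname{Var}_w(\sqrt{\lambda-V})\to\sum wV$ as $\lambda\to\infty$, which gives equality. If $\rho=0$, both sides equal $M$. Now let $0<\rho<1$. For $\lambda>M$ put $N_s(\lambda)=\sum w(\lambda-V)^{s/2}$ and
\begin{equation}\label{eq:opt}
\kappa_\lambda=\frac{N_1w}{\sqrt{\lambda-V}},\qquad\kappa'_\lambda=\frac{w\sqrt{\lambda-V}}{N_1}.
\end{equation}
Then $\kappa'_\lambda$ is a pmf, $\kappa_\lambda\kappa'_\lambda=w^2$, and $\sum\kappa_\lambda(\lambda-V)=N_1^2$. The total mass of $\kappa_\lambda$ is $N_1N_{-1}$, which is continuous on $(M,\infty)$ and tends to $\rho^2<1$ at infinity.

If this mass equals $1$ for some $\lambda$, then $\kappa_\lambda\in\cB_w$ and $\sum\kappa_\lambda V=F(\lambda)$, which gives equality. Otherwise the mass is below $1$ for all $\lambda>M$. For any $x$ the pmf $\kappa=\kappa_\lambda+(1-N_1N_{-1})\delta_x$ then lies in $\cB_w$, and
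\[
\sum\kappa V\ge F(\lambda)-\{\lambda-V(x)\}\ge\inf F-\{\lambda-V(x)\}.
\]
Letting $\lambda\downarrow M$ and $V(x)\to M$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
Let $\cK(h)$ be the set of all pmfs if a required kernel at $h$ is undefined. Otherwise let it be $\{p\}$, $\{q\}$ or $\cS(p,q)$, according to whether $h$ is of type $D$, of type $Y$ or shared. By Lemma~\ref{lem:step}(b) and (c),
\begin{equation}\label{eq:support}
T_hV=\sup_{\kappa\in\cK(h)}\sum\kappa V.
\end{equation}
A \emph{selection} is a choice of $\kappa_h\in\cK(h)$ at every non-terminal $h$. Together with the law of $L_0$, it generates a law on terminal histories.

\emph{Validity.} Take a model satisfying the assumptions, and let $P_{z_Yz_D}(h)>0$. We show that $f_{z_Yz_D}(\cdot\mid h)\in\cK(h)$, and may assume that the required kernels are defined. For types $D$ and $Y$ this follows from Assumption~\ref{ass:dcc} and Lemma~\ref{lem:diag}. For shared $h$, Lemma~\ref{lem:diag} shows that both sides of \eqref{eq:ci} are positive at $h$. Dividing \eqref{eq:ci} at $hx$ by \eqref{eq:ci} at $h$ gives $f_{10}f_{01}=pq$, as required. By \eqref{eq:support} and backward induction, the conditional risk given $h$ lies in $[V^-(h),V^+(h)]$. Hence $\psi^-\le\psi\le\psi^+$.

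\emph{Every selection arises from a causal model.} Fix a selection. At each $h$ we define kernels $\kappa_h,\kappa'_h,\tilde p,\tilde q$ for the arms $(z_Y,z_D)$, $(z_D,z_Y)$, $(z_D,z_D)$, $(z_Y,z_Y)$, in this order.
\begin{itemize}
\item If $h$ is of type $D$, or is shared with $p$ undefined, let $\tilde p=\kappa_h$. Let $\kappa'_h=\tilde q$ be $q$ if it is defined, and any pmf otherwise.
\item If $h$ is of type $Y$, or is shared with only $q$ undefined, let $\tilde q=\kappa_h$. Let $\kappa'_h=\tilde p$ be $p$ if it is defined, and any pmf otherwise.
\item In the remaining case let $\tilde p=p$ and $\tilde q=q$, and choose a pmf $\kappa'_h$ with $\kappa_h\kappa'_h=pq$.
\end{itemize}
In every case $\tilde p,\tilde q$ agree with $p,q$ where these are defined, the equalities of Assumption~\ref{ass:dcc} hold, and $\kappa_h\kappa'_h=\tilde p\tilde q$. Multiplying the last identity along a history gives \eqref{eq:ci}.

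Now generate the variables in temporal order, each from its own independent uniform error. Give $L_0$, and $Z$ given $L_0$, their observed laws, and put $Z_Y=Z_D=Z$. When the past shows a non-terminal history $h$, full adherence and no censoring, draw $X_h$ from the kernel just defined for the arm $(Z_Y,Z_D)$. In all other cases, and for all $C_k$ and $R_k$, use the observed conditional law given the same past and $Z=Z_D$. Where that law is undefined, use any law that respects the conventions for events and censoring.

This model has the observed conditional laws at every past of positive probability, so it generates the observed law. Consistency holds by recursive substitution. The sequence $X^z$ is a function of $L_0$ and the errors of $X_1,\ldots,X_J$. Given their observed pasts, $Z$ and $(C_{k+1},R_{k+1})$ are functions of their own errors. Hence Assumption~\ref{ass:std}(a) holds. The four counterfactual laws have the kernels constructed above, so Assumptions~\ref{ass:dcc} and~\ref{ass:ci} hold, and $P_{z_Yz_D}$ is the law of the selection.

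\emph{Sharpness.} For $\epsilon>0$, use \eqref{eq:support} to choose $\kappa_h$ with $\sum_x\kappa_h(x)V^+(hx)\ge V^+(h)-\epsilon$ at every $h$. By backward induction the resulting model has $\psi\ge\psi^+-J\epsilon$. With finite ranges each $\cK(h)$ is compact, so we may take $\epsilon=0$. The same argument for $1-y$ gives the lower bound.
\end{proof}

For Remark~\ref{rem:gamma}, replace $\cS(p,q)$ by $\cB_w$ with $w=\sqrt{\gamma pq}$. If $\gamma>0$, induction on length shows that a history with positive probability under $P_{00}$ and $P_{11}$ has positive probability in all four arms. The assumed inequality therefore applies there and gives validity. If $\gamma=0$, then $\cB_w$ contains all pmfs and validity is immediate. The construction is unchanged, except that $\kappa'_h$ is chosen with $\kappa_h\kappa'_h\ge\gamma pq$.

\subsection{Proof of Corollary~\ref{cor:point}}\label{app:point}
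Put $\Delta=V^+-V^-\ge0$. By Lemma~\ref{lem:step}(a), $\cK(h)$ is a single pmf when $h$ is not open.

Suppose that the stated condition holds. We show by backward induction that $\Delta=0$ on reachable histories. If $h$ is not open, $\Delta(h)$ is an average of $\Delta$ over reachable extensions. If $h$ is open, all its extensions are reachable, so $V^+(h\,\cdot)$ and $V^-(h\,\cdot)$ are the same constant. In both cases $\Delta(h)=0$, and hence $\psi^-=\psi^+$.

Conversely, $\psi^-=\psi^+$ gives $\Delta=0$ at baseline. Suppose that $\Delta(h)=0$. For every $\kappa$ in the convex hull of $\cK(h)$,
\[
V^-(h)\le\sum_x\kappa(x)V^-(hx)\le\sum_x\kappa(x)V^+(hx)\le V^+(h),
\]
so all four terms are equal. In particular $\Delta(hx)=0$ whenever $\kappa(x)>0$. If $h$ is open, the convex hull contains either all $\delta_x$ or, by Lemma~\ref{lem:step}, all $\rho w+(1-\rho^2)\delta_x$ with $w=\sqrt{pq}$ and $\rho<1$. Comparing these pmfs shows that $V^+(hx)$ is constant in $x$, and that $\Delta(hx)=0$ for every $x$. Forward induction over the reachable histories completes the proof. \qed

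\subsection{Proof of Theorem~\ref{thm:width}}\label{app:width}
Let $Q$ be the law of a selection. Obtain $Q'$ by replacing $\kappa_h$, at each reachable shared history, with a pmf $\kappa'_h$ such that $\kappa_h\kappa'_h=pq$. The laws $Q,Q',Q_D,Q_Y$ all come from selections, so they vanish outside the reachable histories. Multiplying kernels gives $QQ'=Q_DQ_Y$.

Let $s=Q(y=1)$ and $s'=Q'(y=1)$. The Cauchy--Schwarz inequality gives $ss'\ge\rho_1^2$ and $(1-s)(1-s')\ge\rho_0^2$. Multiply these by $1-s$ and $s$, respectively, and add. The result is $s(1-s)\ge\rho_1^2(1-s)+\rho_0^2s$, that is,
\[
s^2-(1+\rho_1^2-\rho_0^2)s+\rho_1^2\le0.
\]
The roots of this quadratic are \eqref{eq:closed}. Since $\psi^-$ and $\psi^+$ are the infimum and supremum of $s$ over selections, they lie between the roots.

Finally, sum $\sqrt{Q_DQ_Y}$ over one variable at a time, starting from the last. A variable of known type contributes a factor $1$, and a shared $X_j$ contributes at least $1-\varepsilon_j$. Thus $(\rho_0+\rho_1)^2\ge\prod_j(1-\varepsilon_j)^2\ge1-2\sum_j\varepsilon_j$, which gives \eqref{eq:width}. \qed

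\subsection{Proofs of the results in Section~\ref{sec:non}}\label{app:proj}
The next lemma extends any element of $\cS(p,q)$ to a model for all treatment sequences. Its proof uses the one-parameter tilt from empirical likelihood \cite{owen}.

\begin{lemma}\label{lem:extend}
Let $(o_i)$ be a family of positive pmfs on a finite set, with $o_a=q$ and $o_b=p$, and let $\kappa\in\cS(p,q)$. Then there are positive functions $\alpha_i,\beta_i$ such that $\alpha_i\beta_{i'}$ is a pmf for all $i,i'$, $\alpha_i\beta_i=o_i$ for all $i$, and $\alpha_a\beta_b=\kappa$.
\end{lemma}

\begin{proof}
If $\kappa=q$, take $\alpha_i=o_i$ and $\beta_i=1$. Otherwise put $\xi=\kappa/q-1$. This function takes both signs, since it is non-zero and $\sum q\xi=0$. So $\{t:1+t\xi>0\}$ is a bounded open interval. It contains $0$, and it contains $1$ because $\kappa>0$. On this interval $t\mapsto\sum o_i\log(1+t\xi)$ is strictly concave and tends to $-\infty$ at both ends. Let $t_i$ be its unique stationary point, and put
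\[
\beta_i=1+t_i\xi,\qquad\alpha_i=o_i/\beta_i.
\]
Stationarity says that $\sum\alpha_i\xi=0$. Hence $\sum\alpha_i\beta_{i'}=\sum\alpha_i\beta_i=1$ for all $i,i'$. We have $t_a=0$ because $\sum q\xi=0$. We have $t_b=1$ because $\sum p\xi/(1+\xi)=1-\sum pq/\kappa=0$. Therefore $\alpha_a\beta_b=q(1+\xi)=\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proj}]
Lemma~\ref{lem:diag}, applied to each sequence $a'$, gives $o(\cdot\mid h',a')=f(\cdot\mid h',a',a')$.

(i) Let $m=o(\cdot\mid h',a')$ be one of the kernels \eqref{eq:gen}, and put $s=\sigma(h)=\sigma(h')$. By \eqref{eq:prod} and $e(a')=e(a)$,
\[
\frac{m(x)p(x)}{\kappa(x)}=\alpha(x,s,e(a))\,\beta(x,h',a')\,\frac{\alpha(x,s,e(b))}{\alpha(x,s,e(a))}=f(x\mid h',b,a').
\]
The right side sums to one. By linearity,
\begin{equation}\label{eq:score}
\sum_xm(x)p(x)/\kappa(x)=1\quad\text{for all }m\in\cM(h).
\end{equation}
So $mp/\kappa$ is a pmf, which means that $\kappa\in\cS(p,m)$.

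(ii) For $m\in\cM(h)$, the inequality $\log t\le t-1$ and \eqref{eq:score} give
\[
\sum p\log m-\sum p\log\kappa\le\sum p\,(m/\kappa-1)=0.
\]
Since $p>0$, equality requires $m=\kappa$. If $\kappa\in\cM(h)$, it is therefore the unique maximizer. Formula \eqref{eq:gnew} is then the chain rule for the counterfactual law.

(iii) For a variable of the first kind, $\kappa=\kappa^*$ by (ii). For one of the second kind, $\kappa\in\cS(p,q)$ by (i). Validity follows from Lemma~\ref{lem:step} and backward induction.

For sharpness, choose an optimal $\kappa_h\in\cS(p,q)$ at each history of the second kind. Apply Lemma~\ref{lem:extend} to the family $o(\cdot\mid h,a')$, indexed by $\overline a'_{k(h)}$, and set $f(\cdot\mid h,a',b')=\alpha_{a'}\beta_{b'}$. For variables of the first kind keep all kernels of the true model, which also preserves any known type. The new kernels satisfy \eqref{eq:prod} and the assumed span conditions, and they equal the observed kernels when $a'=b'$. Generate the variables from independent errors as in Appendix~\ref{app:bounds}, giving each $A_k$ and $C_k$ its observed conditional law. The resulting model generates the observed law, satisfies Assumption~\ref{ass:all}, and attains the bound.
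\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:span}]
(a) If $\kappa\ne p$, the vectors $m\in\mathbb R^d$ with $\sum m(p/\kappa-1)=0$ form a linear space of dimension $d-1$. It contains $\kappa$, and by \eqref{eq:score} it contains the vectors \eqref{eq:gen}. By the rank assumption these span the space, so $\kappa$ is a linear combination of them. The coefficients sum to one because all the vectors are pmfs.

(b) Almost every $d'$-tuple of points in $\mathcal C$ is affinely independent, and its affine hull then contains $\mathcal C$. So, outside a null set, $\beta(\cdot,h,b)$ is an affine combination of the vectors $\beta(\cdot,h',a')$ that enter \eqref{eq:gen}. Multiplying by $\alpha(\cdot,\sigma(h),e(a))$ gives $\kappa\in\cM(h)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:if}}\label{app:if}
Fix a shared $h$, and use the notation of Lemma~\ref{lem:step} with $V=V^+(h\,\cdot)$ and $w=\sqrt{pq}>0$. On $(M,\infty)$,
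\[
F'=1-N_1N_{-1},\qquad F''=\tfrac12\big(N_1N_{-3}-N_{-1}^2\big)>0.
\]
The last inequality is Cauchy--Schwarz, and it is strict because $V$ is non-constant. Also $F'\to-\infty$ as $\lambda\downarrow M$, and $F'\to1-\rho^2>0$ as $\lambda\to\infty$. So there is a unique minimizer $\lambda_h>M$, and $\kappa^+$ is the pmf $\kappa_{\lambda_h}$ in \eqref{eq:opt}.

By the implicit function theorem, $\lambda_h$ is a smooth function of $(p,q,V)$. Since $F'(\lambda_h)=0$, the derivatives of the minimum are those of $F$ at fixed $\lambda=\lambda_h$:
\[
\frac{\partial F}{\partial V(x)}=\kappa^+(x\mid h),\qquad
\frac{\partial F}{\partial o_z(x\mid h)}=-\frac{N_1w(x)\sqrt{\lambda_h-V(x)}}{o_z(x\mid h)}=g_z(h,x).
\]
Consequently,
\[
dV^+(h)=\sum_x\kappa^+(x\mid h)\,dV^+(hx)+\sum_{z,x}g_z(h,x)\,do_z(x\mid h).
\]
The same identity holds at histories of known type, by the product rule. Iterating it gives
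\[
d\psi^+=\sum_{x_0}V^+(x_0)\,d\PP(L_0=x_0)+\sum_{h,z,x}Q^+(h)g_z(h,x)\,do_z(x\mid h).
\]
The empirical version of $o_z(x\mid h)$ has influence function
\[
\frac{\mathbf 1(B_z(h))}{\PP(B_z(h))}\{\mathbf 1(X_h=x)-o_z(x\mid h)\}.
\]
The multinomial central limit theorem and the delta method now give the stated expansion. In the nonparametric model a differentiable functional has only one mean-zero influence function, so this one is efficient. \qed

\section{Connections to related work}\label{app:related}

\subsection{Arbitrary sequences of components}
In \cite[App.~E.1]{gp} it is conjectured that the approach extends to components that follow arbitrary sequences. Theorem~\ref{thm:proj} covers all such pairs $(a,b)$. When every variable has a known type, \eqref{eq:gnew} is an instance of the edge g-formula of \cite{stt}; see also \cite[Sec.~3.5]{rrs}. We claim no novelty for that case. What Theorem~\ref{thm:proj} adds is identification when a variable responds to both components of the same dose.

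\subsection{Product-form models}
Symmetric treatment decompositions \cite{sta} use a chain graph that states which variables each component acts on. Assumption~\ref{ass:sum} lets both factors involve all of $x$.

Interventional factor models \cite{ifm} allow this too, and identify a new regime by products and ratios of observed densities. The exponents must reproduce each factor of the target regime. Since $\beta$ depends on the whole pair $(h,b)$, the only candidate here is $p$ itself, and it has the wrong $\alpha$-factor whenever $e(a)\ne e(b)$. Our model is more restrictive than theirs in one respect: \eqref{eq:prod} has no regime-specific normalizing constant. Both the bounds and the projection formula come from the resulting requirement that the unobserved products sum to one.

\end{document}
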